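# Counting Leaves: The Walk Complexity of Message Passing on Knowledge Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-walk foundation models such as Flock replace message passing on a knowledge graph (KG) with sampled walks. Their universality rests on walks that cover the graph, which is unaffordable at scale. We determine exactly how much of message passing a smaller budget recovers. Let $F$ be any relation-invariant function given by message passing with mean aggregation, and let $0\le\alpha<1$. We prove that $O(n^\alpha)$ walk steps approximate $F$ to every accuracy on all KGs with $n$ entities *if and only if* $F$ is a function of the densities of trees with at most $1/(1-\alpha)$ leaves. Walk complexity therefore has a discrete spectrum. It is one of $O(1),\Theta(n^{1/2}),\Theta(n^{2/3}),\Theta(n^{3/4}),\dots$, or else its exponent tends to $1$ as the accuracy improves. Flock attains the upper bounds with short uniform walks, however many facts the KG has. The lower bounds hold for every walk-based algorithm, whatever its walk length, depth or computational power.

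## 1 Introduction

Knowledge graph foundation models make predictions on KGs whose entities and relations were never seen in training. Most are built on message passing (Galkin et al., 2024). Flock (Kim et al., 2026) instead samples random walks, anonymizes them, and pools the outputs of a sequence model back onto the graph. It is universal once a walk is long enough to traverse every fact. Its authors identify the cost of such coverage as the main limitation, and ask which functions remain approximable when the walks are restricted.

**Problem statement.** We study this question for the resource that sets the running time, the total number of walk steps. Consider two KGs in which the query entity has $n$ neighbors. In the first, half of the neighbors *like* every item and the rest *dislike* every item. In the second, each neighbor likes half of the items. Two layers of message passing separate these KGs. A walk from the query through one neighbor to an item sees a fair coin in both. To notice the difference, it must combine its observation with another one made at the same neighbor. Deeper networks require many such meetings, nested inside one another. *Which message-passing functions can be computed from a given number of walk steps?*

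**Approach.** Message-passing functions are continuous functions of tree densities. We define the *leaf number* of a function as the least $L$ for which trees with at most $L$ leaves suffice. For the upper bound, we assemble each such tree from $L$ walks, using two of Flock's start rules together. For the lower bound, we show that any dependence on larger trees can be isolated in a single parity of edge labels. We then hide this parity in a KG where each visit reveals one of its bits.

**Key findings and contributions.**

- We characterize the message-passing functions approximable at every polynomial budget. Leaf number $L$ means walk complexity $\Theta(n^{1-1/L})$ (Theorem 4.3).
- We show that Flock is optimal for each of these functions, up to constant factors, among all walk-based algorithms.
- We show that coverage is unnecessary. At any fixed accuracy, polynomially fewer than $n$ steps suffice. Below $\sqrt n$ steps, however, only functions of path densities are approximable to every accuracy.
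- We justify scaling the number of walks linearly at test time. With this rule, one fixed model works on KGs of all sizes. No smaller exponent serves all accuracies, even for a two-layer network on sparse KGs.

Complete proofs are in Appendix A.

## 2 Related work

**Random walks for graph learning.** Micali and Zhu (2016) reconstruct neighborhoods from the distribution of anonymous walks. Neural models on walks include CRaWl (Tönshoff et al., 2023), NeuralWalker (Chen et al., 2025), RWNN (Kim et al., 2025), Flock, and the model of Tichelman et al. (2026). The closest comparison with message passing is by Ito et al. (2025). They show that a class of walk networks matches it under full coverage and is strictly weaker under partial coverage. We quantify the whole range of partial coverage.

**Trees and message passing.** Dvořák (2010) and Dell et al. (2018) characterize color refinement by homomorphisms from trees, and the latter also treat paths. Böker et al. (2023) develop the continuous version, of which our Lemma 3.1 is a routine variant. Nerem et al. (2026) study approximation uniformly over graph sizes for message passing with random features. Our hierarchy runs from paths to trees and is indexed by sampling cost.

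**Sublinear estimation.** The exponent $1-1/L$ is the threshold for $L$-fold collisions, known from estimating power sums of a distribution (Bar-Yossef et al., 2001; Acharya et al., 2015). It also appears when query algorithms are converted into sampling algorithms (Goldreich and Ron, 2016; see also Fischer et al., 2015). We borrow inverse-probability weights (Horvitz and Thompson, 1952), hidden parities (Cai et al., 1992), and moment matching (Raskhodnikova et al., 2009; Cai and Low, 2011; Tian et al., 2017). The two-layer examples of Section 5 are close to this literature. What is new is the classification of all continuous functions of any depth, when walks can turn back and their visiting probabilities are unknown.

## 3 Preliminary

**Knowledge graphs.** A KG is $G=(V,E,R)$ with facts $E\subseteq V\times R\times V$ and no isolated entity. We fix $|R|=m\ge2$ and write $\Sigma=R\cup R^{-1}$. A *step* from $v$ picks a uniform neighbor $u$ and then a uniform fact between $v$ and $u$. Its *label* in $\Sigma$ records the relation and the direction. The query entity is $h$. Asymptotic constants may depend on $m$, the target function and the accuracy, but never on $G$.

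**Tree densities.** A *tree* is a finite rooted tree with edges labeled in $\Sigma$ whose root has exactly one child. Its *leaves* are the vertices without children, so a tree with one leaf is a path. Place the root of $T$ at $v$, and place every other vertex by an independent step from the position of its parent. The *density* $t_T(G,v)$ is the probability that every step has the label of its edge.

Fix a depth $r$. Let $t(G,h)$ be the vector of densities of all trees of depth at most $r$. Let $t^L(G,h)$ be its finite subvector on trees with at most $L$ leaves. Let $K$ be the closure of the set of all vectors $t(G,h)$ in the product topology. It is compact.

**Message-passing functions.** A network with mean aggregation starts from constant states and computes
$$x^{(j+1)}(v)=U_j\Big(x^{(j)}(v),\ \mathbb E\,\Psi_j\big(x^{(j)}(v),a,x^{(j)}(u)\big)\Big),$$
where $(a,u)$ is a step from $v$ and $U_j,\Psi_j$ are continuous. Softmax attention is included, being a quotient of two such means. A *message-passing function* of depth $r$ is a uniform limit, over all $(G,h)$, of scalar outputs $x^{(r)}(h)$. It is *relation-invariant* if renaming relations leaves it unchanged.

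**Lemma 3.1.** *The message-passing functions of depth $r$ are exactly the functions $F(G,h)=\bar F(t(G,h))$ with $\bar F$ continuous on $K$. Equivalently, they are the uniform limits of polynomials in the densities.*

The *leaf number* of $F$ is the least $L\ge1$ such that $F=g\circ t^L$ for a continuous $g$. It is $\infty$ if there is no such $L$.

**Walk algorithms.** A *walk algorithm* is told $|V|$ and which relations have facts. It adaptively performs operations of unit cost, each of one of two kinds:

1. Start a walk at $h$, at a uniform entity, or along a uniform fact of a chosen relation.
2. Extend one of its walks by a step, with or without a ban on backtracking.

It sees the true names of all entities and relations that it meets, and its computation is unrestricted. It *$\varepsilon$-approximates $F$ with budget $B(n)$* if, on every $(G,h)$ with at most $n$ entities, it uses at most $B(n)$ operations and errs by at most $\varepsilon$ with probability at least $2/3$.

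**Flock.** Flock is a walk algorithm that keeps a state for each entity and relation. In each round it samples walks and *records* them without names, listing directions, query flags and current states. A *sequence processor* turns each record into a proposal and a confidence at every position. The *consensus protocol* adds to each visited entity or relation the softmax-weighted mean of its proposals.

As in the universality theorem of Kim et al. (2026), the processors and the output head are unrestricted. We use the uniform walk that may backtrack, which is one of the variants they evaluate. We let each round have its own start rule, walk count and walk length, and we read the output from the state of $h$.

## 4 Methodology

We first show how Flock estimates a tree density, and then prove that this construction is optimal.

### 4.1 Assembling trees from walks

Choose a root-to-leaf path of a tree $T$, called its *spine*. The remaining edges form trees rooted at inner vertices of the spine. Decompose these in the same way. We call $T$ and all the trees so obtained *pieces*. A piece $S$ has $L(S)$ leaves, and each of its child pieces $S'$ is attached at some position $i(S')$ on its spine. Thus $\sum_{S'}L(S')=L(S)-1$.

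We compute an estimate $Z_S(v)$ of $t_S(G,v)$ for each piece, children first.

**Random walks.** Let the root of $S$ have depth $j$ in $T$, and let its spine have length $q$. The piece gets two fresh rounds. The first samples $N$ *query walks* of length $j+q$ from $h$, of which we use the last $q$ steps. The second samples $N$ *uniform walks* of length $q$ from uniform entities. A given entity starts at least one uniform walk with probability
$$p=1-(1-1/|V|)^N.$$

**Recording protocol.** Records contain no relation names, so we create some in $J$ preliminary rounds. In round $i$, a single walk of length one starts along a uniformly chosen nonempty relation. The processor writes the code $i$ into that relation's state unless it already has a code. Different relations receive different codes, and later rounds read labels from these codes.

**Sequence processor.** A segment $v_0,\dots,v_q$ receives the score
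$$Y_S=\mathbf 1[\text{its labels are those of the spine of }S]\ \prod_{S'}Z_{S'}(v_{i(S')}).$$

**Consensus protocol.** Each walk proposes $(1,Y_S)$ at the first position of its segment and $(0,0)$ elsewhere, with equal confidences and in fresh coordinates. The resulting state of $v$ shows whether a segment began at $v$. If so, the ratio of the two coordinates is the mean score of those segments. Later processors can therefore compute
$$Z_S(v)=\begin{cases}\text{mean score of the query segments from }v,&\text{if there is one},\\ p^{-1}\cdot\text{mean score of the uniform walks from }v,&\text{otherwise, if there is one},\\ 0,&\text{otherwise.}\end{cases}\tag{1}$$
The query walks serve entities that $h$ reaches often, and the uniform walks serve the rest. The estimate is unbiased although the model never learns how often $v$ is reached.

### 4.2 Theoretical analysis

**Expressivity.**

**Proposition 4.1.** *Let $F$ be relation-invariant with $\sup|F-g\circ t^L|\le\varepsilon/2$ for a continuous $g$. Then Flock $\varepsilon$-approximates $F$ with budget $O(n^{1-1/L})$, using walks of length at most $r$ and a bounded number of rounds and state coordinates. With $O(|V|)$ walks per round, a single model achieves this accuracy on KGs of all sizes.*

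*Proof sketch.* Each piece other than $T$ inflates the variance by at most $1/p\approx n/N$. The variance of $Z_T(h)$ is therefore $O(n^{L-1}/N^L)$.

The proof needs only that labels can be read from the record. Labels may thus also carry query flags, so the upper bound extends to query-conditioned message passing with mean aggregation.

**Optimality.**

**Proposition 4.2.** *Let $F$ be a message-passing function with leaf number at least $k\ge2$. There is an $\varepsilon_0>0$ such that every walk algorithm that $\varepsilon_0$-approximates $F$ has budget $\Omega(n^{1-1/k})$. On KGs with $O(n)$ facts, it still needs budget $\Omega(n^{1-1/\lceil k/2\rceil})$.*

*Proof sketch.* The difficulty is that a walk can turn back and explore several branches by itself. We can make an edge effectively one-way by giving its lower endpoint $\Omega(n)$ further neighbors, but this device cannot be nested. We therefore show that $F$ must respond to a parity on $k$ edges of which none lies below another. Only these edges need to be one-way. We hide the parity in $\Theta(n)$ gadgets, so that reading it takes $k$ visits to the same gadget.

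**The hierarchy.**

**Theorem 4.3.** *Let $F$ be a relation-invariant message-passing function with leaf number $L$.*

1. *If $L=1$, Flock approximates $F$ to every accuracy with budget $O(1)$.*
2. *If $2\le L<\infty$, then for every sufficiently small $\varepsilon$ the optimal budget is $\Theta(n^{1-1/L})$, and Flock attains it.*
3. *If $L=\infty$, then for every $\varepsilon$ Flock needs only $O(n^{1-c})$ for some $c>0$. For every $c>0$, some accuracy requires $\Omega(n^{1-c})$, even on KGs with $O(n)$ facts.*

*In particular, for $0\le\alpha<1$, budget $O(n^\alpha)$ suffices for every accuracy if and only if $L\le 1/(1-\alpha)$.*

*Proof.* Parts 1 and 2 follow from Proposition 4.1 and from Proposition 4.2 with $k=L$. In part 3, Lemma 3.1 puts $F$ within $\varepsilon/2$ of a polynomial in finitely many densities, so Proposition 4.1 applies. Proposition 4.2 applies with every $k$. The last statement follows from the three cases. ∎

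The test-time rule of Kim et al. (2026) scales the walk count with a harmonic mean of the relative numbers of entities and facts. Before it is capped, this count is $\Theta(|V|)$. By Proposition 4.1 and Lemma 3.1, that order suffices for every relation-invariant message-passing function with fixed weights. By part 3, its exponent cannot be lowered.

## 5 Case study: two-layer networks

Let $P_u$ be the label distribution of a step from $u$. For a continuous function $\psi$ on the simplex over $\Sigma$, put
$$F_\psi(G,h)=\mathbb E\,\psi(P_u),$$
where $u$ is a uniform neighbor of $h$. Let $\deg\psi$ be the least degree of a polynomial equal to $\psi$ on the simplex, or $\infty$ if there is none.

**Proposition 5.1.** *The leaf number of $F_\psi$ is $\max(1,\deg\psi)$.*

Every level of the hierarchy therefore occurs. The function $\psi(x)=\sum_a x_a^L$ has degree $L$ on the simplex for $L\ge2$, and the corresponding $F_\psi$ is relation-invariant.

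Any non-polynomial $\psi$ lands in the last class. For example, $F_{\max}$, given by $\psi(x)=\max_a x_a$, is the accuracy of the best guess of the next label at a random neighbor. Here we can also say how the exponent approaches $1$.

**Proposition 5.2.** *There are $c,C>0$, depending only on $m$, such that for small $\varepsilon$ the optimal budget for $\varepsilon$-approximating $F_{\max}$ is $O(n^{1-c\varepsilon})$ and $\Omega(n^{1-C\varepsilon})$. The lower bound holds on KGs with $O(n)$ facts.*

## 6 Conclusions

The number of walk steps needed for a message-passing function is governed by its leaf number, and Flock's combination of query starts, uniform starts and consensus achieves the optimum. Longer walks and stronger sequence models cannot improve the exponent. A different sampler can. If walks may branch at visited entities, as in neighbor sampling (Hamilton et al., 2017), every tree can be sampled directly at constant cost.

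The classification concerns mean aggregation at one query entity, with a fixed number of relations. It does not cover sum aggregation, or functions beyond message passing such as cycle densities. Our upper bounds use walks that may backtrack. On KGs with $O(n)$ facts, we locate the exponent only between $1-1/\lceil L/2\rceil$ and $1-1/L$, and closing this gap is a natural next question.

## A Proofs

### A.1 Message-passing functions

*Proof of Lemma 3.1.* Let $\mathcal A_j$ be the uniform closure of the polynomials in densities of depth at most $j$, viewed as functions of $(G,v)$. Its elements are bounded. By Weierstrass's theorem, a continuous function of finitely many of them again lies in $\mathcal A_j$.

Suppose that the coordinates of $x^{(j)}$ lie in $\mathcal A_j$. Approximating $\Psi_j$ by a polynomial for each label reduces the aggregation to sums of terms
$$f(G,v)\cdot\mathbb E\Big[\mathbf 1[a=b]\prod_i t_{T_i}(G,u)\Big],\qquad f\in\mathcal A_j.$$
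The expectation is the density of the tree with root edge $b$ and the trees $T_i$ attached at its lower end. Hence the coordinates of $x^{(j+1)}$ lie in $\mathcal A_{j+1}$.

The same formula shows that a network with product updates computes any polynomial in the densities. Finally, $\mathcal A_r$ consists of the continuous functions on $K$, by the Stone–Weierstrass theorem. ∎

### A.2 Expressivity

**Lemma A.1.** *If $T$ has $L$ leaves, then $\mathbb E Z_T(h)=t_T(G,h)$ and $\operatorname{Var}Z_T(h)\le 2Lp^{1-L}/N$.*

*Proof.* We use induction over pieces and write $t_S(v)=t_S(G,v)$. Let $S$ be rooted at depth $j$, and let $\mu$ be the law of the position after $j$ steps from $h$. Let $\mathcal F$ be the randomness of the pieces strictly inside $S$. Put $\gamma(v)=\mathbb E[Y_S\mid\mathcal F]$ for a fresh segment from $v$. Different children use disjoint rounds, so their estimates are independent. By induction, $\mathbb E\gamma(v)=t_S(v)$.

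*Mean.* Let $c_v$ equal $1$, $1/p$ or $0$ in the three cases of (1). Condition on $\mathcal F$ and on the starting points of all segments. By the Markov property, the segments are then independent fresh walks. So $Z_S(v)$ has conditional mean $c_v\gamma(v)$, and $Z_S(v),Z_S(w)$ are conditionally independent for $v\ne w$. Since $c_v$ is independent of $\mathcal F$ and has mean $1$, the estimate is unbiased.

Induction also gives $0\le Y_S\le p^{1-L(S)}$ and $0\le Z_S\le p^{-L(S)}$. Both variables have mean at most $1$. With $M_S(v,w)=\mathbb E[Z_S(v)Z_S(w)]$, we get
$$\mathbb EY_S^2\le p^{1-L(S)},\qquad M_S(v,w)\le p^{-L(S)}.\tag{2}$$

*Second moment.* Let $v\ne w$. The probability that both start a uniform walk is
$$1-2(1-1/|V|)^N+(1-2/|V|)^N\le p^2.$$
Conditioning on the query walks, this gives $\mathbb E[c_vc_w]\le1$.

For $v=w$, let $a\sim\mathrm{Bin}(N,\mu(v))$ count the query segments from $v$. Given $\mathcal F$ and $a$, the second moment of $Z_S(v)$ is at most $\gamma(v)^2+\mathbb E[Y_S^2\mid\mathcal F]/a$ if $a\ge1$. If $a=0$, it is at most $\mathbb E[Y_S^2\mid\mathcal F]/p$. In both cases the coefficient of $\mathbb E[Y_S^2\mid\mathcal F]$ is at most $2/(p(a+1))$. Moreover $\mathbb E[1/(a+1)]\le1/(N\mu(v))$. For $v,w$ in the support of $\mu$, we conclude that
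$$M_S(v,w)\le\mathbb E[\gamma(v)\gamma(w)]+\mathbf 1[v=w]\,\frac{2p^{-L(S)}}{N\mu(v)}.\tag{3}$$

*Recursion.* Define
$$\Delta_S=\sum_{v,w}\mu(v)\mu(w)\big(M_S(v,w)-t_S(v)t_S(w)\big)_+ .$$
We claim that $\Delta_S\le2L(S)p^{-L(S)}/N$. For independent segments $X,X'$ from $v,w$,
$$\mathbb E[\gamma(v)\gamma(w)]=\mathbb E\Big[\mathbf 1[\text{both match the spine}]\prod_{S'}M_{S'}\big(X_{i(S')},X'_{i(S')}\big)\Big].$$
Replacing each $M_{S'}(x,x')$ by $t_{S'}(x)t_{S'}(x')$ turns the right side into $t_S(v)t_S(w)$. Make these replacements one at a time, and bound each of the other factors by the corresponding power of $1/p$ in (2). If $v,w$ are independent with law $\mu$, then $X_{i(S')},X'_{i(S')}$ are independent with the law used in $\Delta_{S'}$. So (3) gives
$$\Delta_S\le\sum_{S'}p^{1-L(S)+L(S')}\Delta_{S'}+\frac{2p^{-L(S)}}N\le\frac{2(L(S)-1)p^{1-L(S)}}N+\frac{2p^{-L(S)}}N .$$
This proves the claim.

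For $S=T$, all $N$ query segments begin at $h$. The last term then improves to $p^{1-L}/N$, and $\Delta_T=\operatorname{Var}Z_T(h)$. ∎

*Proof of Proposition 4.1.* Take $g$ to be continuous on the whole unit cube. Choose $\eta$ so that changing its arguments by at most $\eta$ changes it by at most $\varepsilon/2$. Choose $J$ so that every nonempty relation gets a code with probability at least $5/6$, and condition on such an assignment.

Estimate every tree over the $J$ codes that has depth at most $r$ and at most $L$ leaves. Use $N=\lceil An^{1-1/L}\rceil$ with $A\ge1$. Since $p\ge\frac12\min(1,N/n)$, each variance is at most $L2^L/A$. For large $A$, Chebyshev's inequality makes all estimates $\eta$-accurate with probability at least $5/6$.

A tree that uses an unassigned code has estimate exactly $0$. Hence at most $m$ codes occur in trees with nonzero estimates. The head identifies these codes with distinct elements of $R$, sets the remaining coordinates to $0$, clips to $[0,1]$, and applies $g$. The identification extends to a renaming $\phi$ of all relations of $G$, and the argument of $g$ is within $\eta$ of $t^L(\phi G,h)$. The output is thus within $\varepsilon$ of $F(\phi G,h)=F(G,h)$.

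The processors depend on the size of $G$ only through $p$. For the last statement, take $N=\lceil A|V|\rceil$, so that $p\ge1-e^{-A}$ and the same variance bound holds. Drop the factor $p^{-1}$ from (1). By induction, the new estimates lie between $p^LZ_T(h)$ and $Z_T(h)$. They are therefore $\eta$-accurate with the required probability once $A$ is large. ∎

### A.3 Optimality

The proof has three steps. We reduce to one parity, bound what a few visits can reveal, and construct the hard KGs.

**Distributions on labelings.** Let $\mathbb U$ be the unlabeled tree of depth $r$ whose root has one child and whose vertices at depths $1,\dots,r-1$ have $D$ children each. Let $\pi$ be a distribution on labelings $\lambda\in\Sigma^{E(\mathbb U)}$. Map a tree $T$ into $\mathbb U$ by sending root edge to root edge, and each further edge to an independent uniform child edge. Let $y(\pi)_T$ be the probability that all labels agree when $\lambda\sim\pi$.

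The *$M$-blow-up* of $\lambda$ keeps the root edge and recursively gives each non-root vertex $M$ copies of each child. Glue $n$ blow-ups at their roots to form $(G,h)$, and let $\hat\pi$ be the empirical distribution of their labelings. A step from depth $1,\dots,r-1$ goes up with probability at most $1/M$, and otherwise picks one of the $D$ child positions uniformly. Coupling the two experiments until a step goes up gives
$$|t_T(G,h)-y(\hat\pi)_T|\le|E(T)|/M.\tag{4}$$
Letting $n,M\to\infty$ shows that $y(\pi)\in K$ for every $\pi$. So $\Phi(\pi)=\bar F(y(\pi))$ is defined and continuous.

An *antichain* is a set of edges of $\mathbb U$, none of which lies below another. A *$k$-cube* consists of an antichain $e_1,\dots,e_k$, two distinct labels for each $e_i$, and one label for every other edge. Its labelings are indexed by $\{0,1\}^k$. Let $Q_0$ and $Q_1$ be uniform on those of even and odd parity. They have the same marginals on any $k-1$ bits.

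**Lemma A.2.** *If $F$ has leaf number at least $k\ge2$, then there are $D$, a $k$-cube, a weight $w>0$, and a nonnegative measure $\rho$ of mass $1-w$ such that*
$$\Phi(\rho+wQ_0)\ne\Phi(\rho+wQ_1).$$

*Proof.* There are $y,y'\in K$ that agree on all trees with fewer than $k$ leaves and satisfy $\bar F(y)\ne\bar F(y')$. Otherwise, by compactness, $\bar F$ would factor continuously through those coordinates, and the leaf number would be less than $k$.

Define $\pi_y(\lambda)=y_{(\mathbb U,\lambda)}$. This is a probability distribution, and its marginals on subtrees containing the root edge are the corresponding coordinates of $y$. These identities hold for actual KGs and pass to the closure. A random map of $T$ into $\mathbb U$ is injective with probability at least $1-|E(T)|^2/D$. Hence $y(\pi_y)\to y$ as $D\to\infty$, and likewise for $y'$. Fix $D$ with $\Phi(\pi_y)\ne\Phi(\pi_{y'})$.

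An edge set with no antichain of size $k$ lies in a subtree with fewer than $k$ leaves. Therefore $\xi=\pi_{y'}-\pi_y$ has zero marginal on every such set.

We claim that $\xi$ is a linear combination of the differences $Q_1-Q_0$ of $k$-cubes. It suffices to show that any function $f$ on labelings orthogonal to all these differences is orthogonal to $\xi$. Fix a label $o$ and expand
$$f(\lambda)=\sum_{S\subseteq E(\mathbb U)}\ \sum_{\beta:S\to\Sigma\setminus\{o\}}c_{S,\beta}\,\mathbf 1[\lambda|_S=\beta].$$
Möbius inversion gives
$$c_{S,\beta}=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f(\beta\text{ on }S',\ o\text{ elsewhere}).$$
If $S$ contains an antichain of size $k$, this sum splits into alternating sums over $k$-cubes and vanishes. Every remaining term of $f$ depends only on an edge set on which $\xi$ has zero marginal. This proves the claim.

Suppose now that $\Phi$ is unchanged by every move from one distribution to another along a multiple of a cube difference. Mix both $\pi_y$ and $\pi_{y'}$ with the uniform distribution, giving the latter weight $\eta>0$. All entries are bounded away from $0$ on the segment between the two mixtures. Cut this segment into many equal parts. By the claim, each part is a sum of a fixed number of cube moves, and for short enough parts these moves keep all entries positive. So $\Phi$ agrees on the two mixtures. Letting $\eta\to0$ gives a contradiction.

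Thus there are distributions $\pi$ and $\pi+w(Q_1-Q_0)$, with $w>0$, on which $\Phi$ differs. Since $Q_0$ and $Q_1$ have disjoint supports, $\rho=\pi-wQ_0$ is nonnegative. ∎

**Lemma A.3.** *Let at most $n$ hidden strings be drawn independently, all from one of two laws that agree on every set of at most $s$ coordinates. Consider an adaptive experiment with $B$ operations that depends on the strings only through the coordinates revealed so far. Suppose that:*

- *coordinates of a string are revealed only during visits to it, at most $b$ per visit;*
- *each operation begins at most one visit, and given the past, it begins a visit to any specified string with probability at most $C/n$.*

*Then the two laws of the transcript have total variation distance at most $n(CB/n)^{\kappa}$, where $\kappa=\lfloor s/b\rfloor+1$.*

*Proof.* Sample each coordinate when it is first revealed, conditionally on the earlier ones. The two experiments can be coupled to agree until some string needs an $(s+1)$-st coordinate. This takes at least $\kappa$ visits to that string. For a given string and a given set of $\kappa$ operations, all of them begin visits to it with probability at most $(C/n)^\kappa$. A union bound completes the proof. ∎

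*Proof of Proposition 4.2.* Take the data of Lemma A.2, and let $\delta>0$ be the difference between the two values of $\Phi$. Give every leaf of $\mathbb U$ one extra child with a fixed label. Nothing attached at depth $r$ or below affects the densities at $h$.

Glue $n$ blow-ups, called *gadgets*, at $h$. Of these, $\lfloor wn\rfloor$ are *active*. Their labelings are drawn independently from $Q_0$ in the first ensemble and from $Q_1$ in the second. The other gadgets have fixed labelings, the same in both ensembles, whose counts divided by $n$ tend to $\rho$. The copies of $e_1,\dots,e_k$ in active gadgets are *ports*. The hidden string of an active gadget consists of its $k$ bits.

We modify the part below the ports in two ways. Both keep the labels along downward paths, the uniform choice of child position, and the bound $1/M$ on going up. So (4) remains true. By uniform continuity of $\bar F$ and the law of large numbers, we can fix $M$ so that, with probability $1-o(1)$, the value $F(G,h)$ is within $\delta/5$ of the corresponding value of $\Phi$. An algorithm with accuracy $\varepsilon_0=\delta/5$ must then have transcripts at total variation distance at least $1/3-o(1)$.

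Both constructions have $O(n)$ entities, the same number in either ensemble. It therefore suffices to bound the budget $B$ in terms of the number $n$ of gadgets.

*Dense instances.* Call the lower endpoints of ports *exits*. Delete everything below them, and regard them as lying outside the gadgets. For each vertex $z$ of $\mathbb U$ at depth $j$ that is strictly below the lower endpoint of some $e_i$, create a shared set of $M^{r+j}n$ entities. Join it completely to the shared set of the parent of $z$, or to all exits of $e_i$ if that parent is the lower endpoint of $e_i$. Use the label of the edge into $z$. This label is common to the whole cube, because the $e_i$ form an antichain.

There are at most $M^rn$ exits for each $e_i$, so the three properties behind (4) hold. Finally, add two sets of $n$ entities joined completely by every relation, and attach them by one fact to a shared entity at depth $r+1$.

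An exit has one upper neighbor and more than $n$ lower neighbors. Each relation has at least $n^2$ facts, of which $O(n)$ touch gadgets. Consider an idealized experiment in which steps from exits never go up, and relation starts are uniform among the facts of the relation that touch no gadget. It can be coupled with the real experiment except with probability $O(B/n)$.

In the idealized experiment, the motion of a walk does not depend on the hidden bits. A visit to an active gadget begins with a step from $h$ or with a uniform start. Either reaches a specified gadget with probability $O(1/n)$. The visit ends on returning to $h$ or on crossing a port, so it reveals at most one bit. Lemma A.3, with $s=k-1$ and $b=1$, yields
$$\tfrac13-o(1)\le O(B/n)+n(CB/n)^k.$$
Hence $B=\Omega(n^{1-1/k})$.

*Sparse instances.* Start again from the blow-ups. For each $i$, replace the lower endpoints of the ports of $e_i$, and everything below them, by $M$ shared entities. In every active gadget, the $M$ ports at each copy of the upper endpoint of $e_i$ lead to these $M$ entities. Below each shared entity, hang $M^{r+1}n$ copies of the blown-up subtree of each child. Attach a star with $n$ facts of every relation to one of the new entities at depth $r+1$.

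A shared entity has at most $M^rn$ upper neighbors, so (4) holds. There are $O(n)$ facts, and every relation has a constant share of them.

A relation start can now be simulated by probing uniform facts until the relation is right, which takes $O(1)$ probes on average. Stopping the simulation after $C'B$ operations, for a large constant $C'$, changes its output with probability at most $0.01$.

A visit to an active gadget begins with a step from $h$ or from a shared entity, with a uniform start, or with a probe. Each reaches a specified gadget with probability $O(1/n)$. A visit reveals at most two bits, one on entry and one on leaving. Lemma A.3, with $s=k-1$ and $b=2$, gives $B=\Omega(n^{1-1/\lceil k/2\rceil})$. ∎

### A.4 Two-layer networks

*Proof of Proposition 5.1.* The mean of a monomial of degree $d$ in $P_u$ is a sum of densities of trees with $\max(1,d)$ leaves. This gives the upper bound.

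Suppose that $\deg\psi\ge k\ge2$. By linear algebra, some finitely supported signed measure on the simplex annihilates all polynomials of degree less than $k$ but not $\psi$. Its normalized positive and negative parts are two distributions with equal moments below $k$ and different means of $\psi$.

Each is a limit of laws of $P_u$. Indeed, join $h$ to many neighbors by one fixed label, and give each neighbor many private children with the required label frequencies. Along these two sequences of KGs, the vectors $t^{k-1}$ of depth two have the same limit, while $F_\psi$ does not. So the leaf number is at least $k$. ∎

*Proof of Proposition 5.2.* We use two classical facts.

- A $1$-Lipschitz function on $[0,1]^{2m}$ is within $O_m(1/L)$ of a polynomial of degree $L$ (Newman and Shapiro, 1964).
- There is a $c_0>0$ such that, for every $s\ge1$, two distributions on $[0,1]$ have the same first $s$ moments while their means of $|\theta-\frac12|$ differ by at least $c_0/s$. This is the dual form of Bernstein's (1914) bound for approximating $|x|$; see Cai and Low (2011).

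The first fact and Proposition 4.1, with $L=O(1/\varepsilon)$, give the upper bound.

For the lower bound, take $s=\lfloor c_0/(5\varepsilon)\rfloor$ and draw $\theta_1,\dots,\theta_n$ independently from one of the two distributions. Add the facts $(h,\textit{like},u_i)$ for $i\le n$. Join each $u_i$ to shared entities $z_1,\dots,z_q$, independently using *like* with probability $\theta_i$ and *dislike* otherwise. Attach to $z_1$ a star with $n$ facts of every relation.

As $n\to\infty$ and then $q\to\infty$, the value of $F_{\max}$ tends in probability to $\frac12+\mathbb E|\theta-\frac12|$. Fix $q$ so that the two limits in $n$ differ by at least $4\varepsilon$. An $\varepsilon$-approximation then distinguishes the two ensembles, and the KGs have $O(n)$ facts.

The hidden string of $u_i$ consists of its $q$ labels. Any $s$ of them have the same law in both ensembles. Simulate relation starts by probes, as for the sparse instances above. Each operation begins a visit to a specified $u_i$ with probability $O(1/n)$, and each visit reveals at most two labels. Lemma A.3 gives $B=\Omega(n^{1-2/s})=\Omega(n^{1-C\varepsilon})$. ∎
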